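# POLLING A CROWD WITH OVERLAPPING EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When is a poll of beliefs as good as pooling the evidence behind them? Two Bayesian agents with randomly overlapping binary clues generally cannot reach the full-information forecast by exchanging posteriors. We show that a crowd with finely graded clues can, in one round, although nobody is told who read what. Let each of $n$ Gaussian clues go to a random set of agents whose size follows a bounded, nonconstant law. If every clue has at least three readers and the number of agents per clue exceeds an explicit constant $\alpha^\star<1.09$, each agent's squared error after the poll is at most $n^{-1+o(1)}$. With fewer agents per clue, or with a positive fraction of clues that have one or two readers, it is $\Theta(n)$. Recovery needs only polylogarithmically many digits per clue, whereas binary clues leave linear error after any number of rounds.

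## 1 INTRODUCTION

A large panel is usually consulted by a poll. Each forecaster, analyst or retrieval agent reads a few sources and returns one probability. The popular sources are then counted many times, and nobody knows which ones they are.

Anonymous (2026) formalize this difficulty in the *overlapping clues model*. They prove that two agents with binary clues who exchange beliefs stay away from the *omniscient forecast*, the posterior given all their clues. Their model allows any number of agents, but their analysis concerns two. We ask whether a crowd can escape this floor. More agents create more overlaps, but overlaps also leave traces in the poll.

**Example 1.1.** Eight agents with even prior odds announce the log-odds
$$0.83,\quad 0.83,\quad -0.38,\quad -1.21,\quad -1.21,\quad -0.74,\quad 0.47,\quad 0.47 .$$
The average favors NO. But the repeated values, and the identities $-0.38=0.83-1.21$ and $-0.74=0.47-1.21$, suggest three clues, of strengths $0.83$, $-1.21$ and $0.47$. Their sum is $0.09$, which favors YES.

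Such traces can be ambiguous. Suppose three pairs of agents each share a clue, and within each pair the log-odds differ by exactly $0.5$. Either the three optimists read an extra clue of strength $0.5$, or the three pessimists read one of strength $-0.5$. The two explanations give different omniscient forecasts.

**Our results.** We study crowds whose size is proportional to the number of clues, where each clue finds its readers at random (Section 2).

First, we determine when one round of beliefs suffices (Theorem 3.1). Every clue needs three readers, and the number of agents per clue must pass a sharp threshold. Below the threshold, even publishing the allocation leaves linear error. So with three readers per clue, ignorance of who read what does not move the threshold.

Second, we show how the answer depends on the resolution of the clues. Polylogarithmically many digits suffice, and the aggregator need not know the clue distribution (Theorem 3.4). With quadratically many digits it runs in polynomial time (Corollary 3.5). With binary clues, the floor survives in every crowd of linear size (Theorem 3.6).

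### 1.1 Related work

**Agreement and forecast aggregation.** Bayesians who exchange posteriors come to agree (Aumann, 1976; Geanakoplos & Polemarchakis, 1982). The latter paper also observes that on a finite space, a generic posterior reveals the speaker's information. That mechanism is absent here, since one Gaussian belief determines neither the speaker's clues nor their values.

One-shot aggregation of many forecasts is impossible in the worst case (Arieli et al., 2018). For overlapping evidence, positive results use additional data. Babichenko & Garber (2021) learn the optimal aggregate from many resolved questions with a fixed, injective evidence matrix. They also show that a kernel vector with nonzero sum is an obstruction. Frongillo et al. (2025) put further queries to the experts, and Anonymous (2026) have the agents disclose clues. We use one question and one belief per agent, with no feedback.

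**Hidden subset sums.** Recovering an unknown 0/1 matrix $M$ and a vector $x$ from $Mx$ is a hidden subset sum problem. Nguyen & Stern (1999) find the column span by lattice reduction, a step we borrow for Corollary 3.5. Coron & Gini (2021) give a proven algorithm for dense matrices. Connelly et al. (2020) reconstruct a 3-connected graph from unlabeled edge lengths with quadratically many bits. Murray & Tanner (2020) recover a sparse binary matrix from its products with many sparse vectors. Identifying a factor through the sparsest vectors of a span is familiar from dictionary learning (Spielman et al., 2012). To our knowledge, no earlier result reaches the rank threshold of a sparse hidden matrix from one product at polylogarithmic precision.

**Sparse random matrices.** Our constant $\alpha^\star$ is the reciprocal of a random XORSAT threshold (Dubois & Mandler, 2002). We obtain it from the rank formula of Coja-Oghlan et al. (2020). We also use unique-neighbor expansion (Sipser & Spielman, 1996), the subspace bound of Odlyzko (1988), and the idea of controlling near-dependence by integer determinants (Lück, 1994).

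## 2 Overlapping clues in a crowd

The first two definitions follow Anonymous (2026).

**Definition 2.1 (Overlapping clues).** A state $\theta\in\{0,1\}$ has prior log-odds $l_0$. There are $n$ clues, i.i.d. given $\theta$, with log-likelihood ratios $l=(l_1,\dots,l_n)$. Agent $i\in[N]$ reads a random set $A_i\subseteq[n]$, and these sets are independent of the state and the clues. Her information $\mathcal I_i$ consists of $A_i$ and the clues in it. When every clue has a reader, the *omniscient forecast* is $L^\star=l_0+\sum_j l_j$.

Let $M$ be the $N\times n$ matrix with $M_{ij}=\mathbf 1\{j\in A_i\}$. Write $M_j$ for its $j$th column and $V$ for its real column span. The *weight* $|c|$ of a vector is its number of nonzero entries.

**Definition 2.2 (Belief protocol and error).** In each round $t\ge0$, all agents announce their current posteriors for $\theta$. With $H_t$ the transcript, the error is
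$$R_t=\sum_{i=1}^N\mathbb E\big[\operatorname{Var}(L^\star\mid \mathcal I_i,H_t)\big].$$
We call round 0 the *poll*. Its transcript is equivalent to the vector $y=Ml$.

**Definition 2.3 (Popularity allocation).** Fix a nonconstant random variable $D\in\{1,\dots,\Delta\}$. Independently for each clue, draw a *popularity* distributed as $D$, and give the clue to a uniformly random set of that many agents.

This allocation is exchangeable. We exclude constant $D$ because then $L^\star=l_0+\sum_i y_i/D$. Throughout, $n\to\infty$ and $N/n\to\alpha\in(0,\infty)$. Implicit constants may depend on the fixed parameters.

**Definition 2.4 (Gaussian and binary clues).** *Gaussian clues* have law $\mathcal N(2\theta-1,\sigma^2)$, so given $\theta$, each $l_j$ is Gaussian with variance $\tau^2=4/\sigma^2$. *Binary clues* equal $\theta$ with probability $\rho\in(\frac12,1)$, so $l_j=\pm\lambda$ with $\lambda=\log\frac{\rho}{1-\rho}$.

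## 3 Polls, thresholds and floors

### 3.1 THE THRESHOLD

When $D\ge3$, put
$$K(\zeta)=\mathbb E[\zeta^D],\qquad h(\zeta)=\zeta+(1-\zeta)\log(1-\zeta),\qquad \alpha^\star=\max_{0<\zeta\le1}\frac{K(\zeta)}{h(\zeta)} .$$

**Theorem 3.1 (Poll threshold).** *Suppose the clues are Gaussian.*

*(a) If $D\ge3$ and $\alpha>\alpha^\star$, then $R_0/N\le n^{-1}\log^{O(1)}n$.*

*(b) If $D\ge3$ and $\alpha<\alpha^\star$, then $R_0/N=\Theta(n)$, even if $M$ is made public.*

*(c) If $\Pr[D\le2]>0$, then $R_0/N=\Theta(n)$ for every $\alpha$.*

Since $K(\zeta)\le\zeta^3$ and $\max_\zeta\zeta^3/h(\zeta)=1.0894\ldots$, one crowd size works for all popularity laws.

**Corollary 3.2 (Nine percent more agents than clues).** *With Gaussian clues, $D\ge3$ and $\alpha\ge1.09$, every agent's error after the poll tends to zero.*

For example, $\alpha^\star\approx1.045$ when $D$ is uniform on $\{3,4\}$. The threshold is the point at which the columns of $M$ become almost independent.

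**Lemma 3.3 (Rank).** *Let $D\ge3$. Over both $\mathbb R$ and $\mathbb F_2$, the ratio $(n-\operatorname{rank}M)/N$ converges in probability to $\max_{0\le\zeta\le1}\big(K(\zeta)/\alpha-h(\zeta)\big)$. This limit is positive exactly when $\alpha<\alpha^\star$.*

### 3.2 THE RESOLUTION OF THE CLUES

Recovery does not rest on infinitely precise numbers.

**Theorem 3.4 (Finite precision).** *Let $D\ge3$ and $\alpha>\alpha^\star$. There are a constant $\kappa=\kappa(\Delta)$ and maps $g:\mathbb R^N\to\mathbb R$ with the following property. Let $x_1,\dots,x_n$ be independent of each other and of $M$, each with all atoms of mass at most $p=\exp(-\log^\kappa n)$. Then*
$$\Pr\Big[g(Mx)=\sum_jx_j\Big]\ge1-O(1/n).$$

Conditioning on $\theta$ and taking $x=l$ gives exact recovery of $L^\star$ whenever the log-likelihood ratios are atomless. Alternatively, let the agents round each Gaussian $l_j$ to a grid of mesh $\tau p$ before adding. Their reports then have polylogarithmically many digits, and $g$ recovers $L^\star$ to within $n^{-\omega(1)}$ with high probability.

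**Corollary 3.5 (Efficient aggregation).** *If in addition the $x_j$ are integers with atoms of mass at most $2^{-Cn^2}$, for a large constant $C$, then a polynomial-time algorithm achieves the same guarantee.*

At the other extreme, neither a crowd nor further rounds help.

**Theorem 3.6 (Binary floor).** *With binary clues, for every popularity allocation and every $\alpha$, we have $R_t/N=\Theta(n)$ uniformly in $t\ge0$.*

### 3.3 READING THE POLL

Two clues are *adjacent* if they share a reader. For a set $U$ of clues, let $\Gamma(U)$ be its readers and $\partial U$ the agents who read exactly one clue of $U$. The *incidence graph* of $U$ joins its clues to their readers.

**Definition 3.7 (Good allocation).** Fix $\delta,\eta>0$. A 0/1 matrix $M$ with $N$ rows, at most $n$ columns and column weights in $[3,\Delta]$ is *good* if:

- **(G1)** $|\partial U|\ge|U|/2$ whenever $|U|\le\delta n$.
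- **(G2)** Over $\mathbb F_2$, $|Mb|\le\eta n$ implies $|b|\le\delta n/2$.
- **(G3)** If $|U|\le2\Delta$, each component of the incidence graph of $U$ has at most one cycle.
- **(G4)** Each agent reads at most $\log n$ clues, and at most $\log n$ pairs of clues share more than one reader.

Deleting columns preserves goodness.

**Lemma 3.8 (Allocations are good).** *Let $D\ge3$ and $\alpha>\alpha^\star$. For suitable $\delta,\eta$, the matrix $M$ is good with probability $1-O(1/n)$. With probability $1-O(n^{-2})$, it is good after some $3\Delta$ columns are deleted.*

The remaining lemmas are deterministic, with $n$ large. The first says that a change in the clues which affects few beliefs involves few clues.

**Lemma 3.9 (Locality).** *There is $\eta'>0$ such that, for good $M$ and real $c$, $|Mc|\le\eta'n$ implies $|c|\le2|Mc|$. In particular, $M$ is injective.*

**Lemma 3.10 (Short vectors).** *Let $M$ be good and let $z=Mc$ be a 0/1 vector with $1\le|z|\le\Delta$. Then one of the following holds.*

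*(i) $z$ is a column of $M$.*

*(ii) $z=M_u-M_v+M_w$, where $u,v$ share two readers, $v,w$ are adjacent, and all three columns have weight at most $|z|$.*

*(iii) Every column used by $c$ has weight less than $|z|$.*

Because of case (ii), the span need not determine the allocation. It does determine the forecast. Call a 0/1 vector $z\in V$ with $1\le|z|\le\Delta$ *primitive* if it is not a linear combination of lighter 0/1 vectors of $V$.

**Lemma 3.11 (The span determines the total).** *The columns of a good $M$ are primitive, and every primitive vector $Mc$ has $\sum_jc_j=1$. Hence, if $M,M'$ are good with the same span and $Mx=M'x'$, then $\sum_jx_j=\sum_jx'_j$.*

Finite precision requires a quantitative version.

**Lemma 3.12 (Stability).** *Let $M,M'$ be good, with equally many columns and with spans $V,V'$. Let $r=\dim(V+V')-\dim V$. Then all but $(r+1)\log^{\kappa_0}n$ columns of $M'$ are columns of $M$, where $\kappa_0=\kappa_0(\Delta)$.*

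## 4 Conclusion

The overlap that defeats two agents can allow a crowd to count each clue exactly once. Three readers per clue and slightly more agents than clues are enough, provided the clues are finely graded. The result concerns the information that beliefs already carry. It does not save bits over listing one's clues, and it assumes that all readers give a clue the same value.

The lower bounds in Theorem 3.1 apply to the poll only. We leave open how much later rounds help with Gaussian clues, what happens at $\alpha=\alpha^\star$, and whether efficient aggregation is possible at polylogarithmic precision.

## A Proofs for recovery

### A.1 Proofs of the upper bounds

**Proof of Theorem 3.1(a).** Let
$$\xi=\sum_j\Big(1-\frac{|M_j|}{\mathbb ED}\Big)l_j=\sum_jl_j-\frac{\sum_iy_i}{\mathbb ED}.$$
Given $\theta$, this is a sum of $n$ i.i.d. centered subgaussian variables. So the forecast $l_0+\sum_iy_i/\mathbb ED$ has squared error $O(n)$. This also gives the upper bounds in (b), (c) and Theorem 3.6.

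Given $y$, draw an independent copy $(M',l')$ of $(M,l)$, and define $\xi'$ from it. Then $Ml=M'l'$, and
$$R_0/N\le\mathbb E\operatorname{Var}(L^\star\mid y)=\tfrac12\mathbb EZ^2,\qquad Z=\sum_jl_j-\sum_jl'_j=\xi-\xi'.$$
There are finitely many possible spans, and almost surely $y$ avoids all those that do not contain $V$. Thus $V\subseteq V'$, and $V=V'$ by symmetry.

Outside an event of probability $n^{-\omega(1)}$, we have $|Z|\le\sqrt n\log n$ and $|l_j|,|l_j'|\le\log n$ for all $j$. That event contributes $n^{-\omega(1)}$ to $\mathbb EZ^2$ by Cauchy–Schwarz, so we ignore it.

If both matrices are good, then $Z=0$ by Lemma 3.11.

Suppose instead that both are good after deleting $3\Delta$ columns. The two reduced spans have dimension $n-3\Delta$ and lie in $V$, so Lemma 3.12 applies with $r\le3\Delta$. Their common columns form a good matrix $\tilde M$ that omits only $\log^{O(1)}n$ columns of $M$ and of $M'$. Let $\tilde l,\tilde l'$ be the two coefficient vectors on these columns. Then $\tilde M(\tilde l-\tilde l')$ is a combination of the omitted columns. By Lemma 3.9, $\tilde l-\tilde l'$ has weight $\log^{O(1)}n$. Hence $|Z|\le\log^{O(1)}n$.

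Lemma 3.8 now gives $\mathbb EZ^2\le O(n^{-1})\log^{O(1)}n+O(n^{-2})\,n\log^2n$. □

**Proof of Theorem 3.4.** If $y=M'x'$ for some good $N\times n$ matrix $M'$, take the first such matrix and set $g(y)=\sum_jx'_j$. Otherwise set $g(y)=0$.

By Lemma 3.8, we may fix a good $M$. Consider a good $M'$ with $r=\dim(V+V')-n\ge1$. The subspace $\{x:Mx\in V'\}$ has codimension $r$. On it, some $r$ coordinates are determined by the rest, so it has probability at most $p^r$.

By Lemma 3.12, up to column order, $M'$ arises from $M$ by replacing at most $2r\log^{\kappa_0}n$ columns. Each replacement has $n^{O(1)}$ choices, so there are at most $\exp(r\log^{\kappa_0+2}n)$ such spans $V'$. Take $\kappa=\kappa_0+3$ and sum over $r$. With probability $1-n^{-\omega(1)}$, every good $N\times n$ matrix whose span contains $Mx$ has span $V$. Lemma 3.11 then gives $g(Mx)=\sum_jx_j$. □

**Proof of Corollary 3.5.** Fix a good $M$ and let $y=Mx$. Compute an LLL-reduced basis of $\{q\in\mathbb Z^N:q\cdot y=0\}$. By Cramer's rule and Hadamard's inequality, this lattice contains $N-n$ independent vectors of $V^\perp$ with entries of size at most $\Delta^{n/2}$.

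The first $k$ vectors of a reduced basis are at most $2^{N/2}$ times as long as the longest of any $k$ independent lattice vectors (Lenstra et al., 1982, Proposition 1.12). So the first $N-n$ basis vectors have length $2^{O(n)}$. There are $2^{O(n^2)}$ integer vectors this short, and each one outside $V^\perp$ is orthogonal to $y$ with probability at most $2^{-Cn^2}$. Except with probability $2^{-\Omega(n^2)}$, these $N-n$ vectors therefore span $V^\perp$.

List the 0/1 vectors of $V$ of weight at most $\Delta$, and choose a basis greedily by increasing weight. Its members are primitive. By Lemma 3.11, the coordinates of $y$ in this basis add up to $\sum_jx_j$. □

### A.2 Proofs for random allocations

**Proof of Lemma 3.3.** We use Theorem 1.1 of Coja-Oghlan et al. (2020) in the following case. Take $N$ nodes with i.i.d. Poisson$(\mathbb ED/\alpha)$ degrees, and Poisson$(N/\alpha)$ many nodes with i.i.d. degrees distributed as $D$. Condition on equal degree sums and draw a uniform simple bipartite graph with these degrees. Over any field, the rank of its biadjacency matrix, divided by $N$, converges in probability to $1-\max_{[0,1]}\Phi$, where
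$$\Phi(\zeta)=e^{-K'(\zeta)/\alpha}-\frac{1-K(\zeta)-(1-\zeta)K'(\zeta)}{\alpha}.$$

The same limit holds for $M$. Given its degrees, each of the two graphs is a configuration model conditioned on simplicity, an event of probability $\Omega(1)$ for typical degrees. A switching changes the rank by $O(1)$, so the rank is concentrated by Azuma's inequality. Typical degree sequences of the two graphs differ in $o(n)$ half-edges after relabeling, so the two configuration models can be coupled to have ranks within $o(n)$.

Thus $(n-\operatorname{rank}M)/N\to\max\Psi$, where, with $u=K'(\zeta)/\alpha$,
$$\Psi(\zeta)=K(\zeta)/\alpha+e^{-u}-1+(1-\zeta)u .$$
Minimizing over $u$ shows $\Psi\ge K/\alpha-h$, with equality when $e^{-u}=1-\zeta$. Also $\Psi'=u'\,(1-\zeta-e^{-u})$, with $u'>0$ on $(0,1]$. So a maximizer of $\Psi$ is either $0$ or an interior stationary point, and equality holds there. □

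**Proof of Lemma 3.8.** Say that $U$ has $\sum_{j\in U}|M_j|-|\Gamma(U)|$ *repeats*. Reveal the readers of $s$ fixed clues one at a time. Each coincides with an earlier reader with probability $O(s/n)$. A union bound over sets and over the positions of the repeats gives, for a constant $C$ and all $q>0$,
$$\Pr[\text{some set of $s$ clues has at least $s+q$ repeats}]\le C^s(s/n)^q. \tag{1}$$

*Conditions (G1) and (G3).* A set of size $s$ has at least $(3s-|\partial U|)/2$ repeats. If it violates (G1), it has more than $5s/4$. For small $\delta$, (1) shows that violations with $8\le s\le\delta n$ have total probability $O(n^{-2})$.

Any other violation of (G1) or (G3) yields a set of at most $3\Delta$ clues with more repeats than clues. By (1), one such set exists with probability $O(1/n)$, and two disjoint ones with probability $O(n^{-2})$. If there are no two disjoint ones, deleting $3\Delta$ columns that include one of them removes all these violations.

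*Condition (G4).* A given agent reads at least $k$ clues with probability at most $C^k/k!$. The same bound holds for the existence of $k$ disjoint pairs that each share more than one reader. At $k=\lceil\log n\rceil$ it is $n^{-\omega(1)}$. Under (G3), all such pairs are disjoint.

*Condition (G2).* Choose $\varepsilon>0$ with $\alpha/(1+\varepsilon)>\alpha^\star$. Draw a matrix $M^+$ with $\lceil(1+\varepsilon)n\rceil$ i.i.d. columns, and obtain $M$ by keeping $n$ of them at random. By Lemma 3.3 and McDiarmid's inequality, the kernel of $M^+$ over $\mathbb F_2$ has dimension at most $\eta n$ with probability $1-e^{-\Omega(n)}$.

In that case, at most $2^{\eta n}\sum_{k\le\eta n}\binom Nk$ vectors $b$ satisfy $|M^+b|\le\eta n$. For small $\eta$, this count is at most $(1+\varepsilon)^{\delta n/4}$. A vector of weight above $\delta n/2$ is supported on the kept columns with probability at most $(1+\varepsilon)^{-\delta n/2}$. So (G2) fails with probability $e^{-\Omega(n)}$. □

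### A.3 Proofs for good allocations

**Proof of Lemma 3.9.** Let $\eta'=\min\{\delta/4,\eta/(1+2\Delta)\}$ and $W=\operatorname{supp}(Mc)$. Choose a maximal set $U$ with $|U|\le\delta n$ and $\partial U\subseteq W$. By (G1), $|U|\le2|W|\le\delta n/2$. It suffices to show that $c$ vanishes outside $U$.

Delete the columns in $U$ and the rows in $W\cup\Gamma(U)$. The restriction of $c$ lies in the kernel of the remaining integer matrix. If this restriction is nonzero, that matrix also has a nonzero kernel vector over $\mathbb F_2$. So some nonzero binary $b$, supported outside $U$, has $Mb$ supported in $W\cup\Gamma(U)$ modulo 2. This set has size at most $\eta n$, so $|b|\le\delta n/2$ by (G2).

Put $U'=U\cup\operatorname{supp}b$, so $|U'|\le\delta n$. An agent in $\partial U'$ either lies in $\partial U$, or lies outside $\Gamma(U)$ and has $(Mb)_i=1$. In both cases she lies in $W$. This contradicts maximality. □

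**Proof of Lemma 3.10.** Let $d$ be the largest weight of a column used by $c$. Suppose (iii) fails, so $|z|\le d$. By Lemma 3.9, $|c|\le2\Delta$.

Let $U$ be a connected component of $\operatorname{supp}c$ containing a column of weight $d$, and let $s=|U|$. Distinct components have disjoint readers, so $z^U=M(c|_U)$ is the restriction of $z$ to $\Gamma(U)$. It is nonzero on $\partial U$, and any clue with a reader in $\partial U$ has coefficient 1.

The incidence graph of $U$ has $\beta\in\{0,1\}$ cycles. Summing $\deg-2$ over its vertices gives $2\beta-2$. Therefore
$$d\ge|z^U|\ge|\partial U|=\sum_{j\in U}(|M_j|-2)+\sum_{i\in\Gamma(U)\setminus\partial U}(\deg i-2)+2-2\beta\ \ge\ d+s-1-2\beta .$$
Hence $s\le1+2\beta$, which leaves three cases.

- If $s=1$, then $z^U$ is a column of weight $d$.
- If $s=2$, the two clues share exactly two readers. Each has a third reader, so both coefficients are 1. Then $z$ has an entry equal to 2, which is impossible.
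- If $s=3$, all the inequalities are equalities. Each agent in $\Gamma(U)\setminus\partial U$ reads exactly two clues of $U$ and has $z_i=0$. These agents form the three edges of a connected multigraph on $U$ in which adjacent coefficients are opposite. It cannot be a triangle, so it is a double edge $uv$ and an edge $vw$. Since $w$ has a reader in $\partial U$, we get $z^U=M_u-M_v+M_w$.

In both possible cases $|z^U|=d$, so $z=z^U$. □

**Proof of Lemma 3.11.** In every case of Lemma 3.10, $z$ is a combination of columns of weight at most $|z|$. A column that is not primitive would therefore be a combination of lighter columns, contrary to injectivity. A primitive vector is not of type (iii), so its coefficients sum to 1.

Primitivity depends only on the span. So in the last statement, $M'=MP$ for a matrix $P$ whose columns each sum to 1. Then $x=Px'$, and the sums agree. □

**Proof of Lemma 3.12.** We may assume $r\le n/\log n$, since otherwise the claim is trivial.

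*Step 1: at most $r\log^{O(\Delta)}n$ columns of $M'$ lie outside $V$.* This is clear for $r=0$. Otherwise choose $r$ columns of $M'$ that together with $V$ span $V+V'$. Let $W$ be the union of their supports, so $|W|\le\Delta r$. For each column $z$ of $M'$ there is $c_z$ with $Mc_z=z$ outside $W$. Let $B(z)$ be the set of vertices within distance $6\Delta$ of $\operatorname{supp}z$ in the incidence graph of $M$.

We claim that if $z\notin V$ and $B(z)\cap W=\emptyset$, then $B(z)$ contains at least $3\Delta$ clues of $\operatorname{supp}c_z$. Let $U$ be the union of the components of $\operatorname{supp}c_z$ that have a reader in $\operatorname{supp}z$. Then $\operatorname{supp}z\subseteq\Gamma(U)$. If $|U|<3\Delta$, then $\Gamma(U)\subseteq B(z)$ avoids $W$. This gives $M(c_z|_U)=z$, contrary to $z\notin V$. So $|U|\ge3\Delta$, and a breadth-first search from $\operatorname{supp}z$ finds $3\Delta$ clues of $U$ inside $B(z)$.

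By (G4) for both matrices, only $r\log^{O(\Delta)}n$ of the sets $B(z)$ meet $W$, and each meets only $\log^{O(\Delta)}n$ others. If Step 1 failed, we could greedily select $3r$ columns $z\notin V$ whose sets $B(z)$ avoid $W$ and one another. A generic linear combination $c$ of their vectors $c_z$ would satisfy
$$|c|\ge9\Delta r,\qquad |Mc|\le|W|+3\Delta r\le4\Delta r .$$
This contradicts Lemma 3.9.

*Step 2: induction on weight.* By (G4), each matrix has at most $2\Delta\log^2n$ vectors of type (ii). Call a column of either matrix *exceptional* if it lies outside the other's span or is of type (ii) for the other. By Step 1 and symmetry, each matrix has at most $m=(r+1)\log^{O(\Delta)}n$ exceptional columns.

Let $t_d$ count the columns of $M$ of weight at most $d$ that are not columns of $M'$, and define $t'_d$ symmetrically. By Lemma 3.10, the nonexceptional columns counted by $t'_d$ lie in the span of the columns of $M$ of weight below $d$. So do the common columns of weight below $d$. All these vectors are distinct columns of $M'$, hence independent. Comparing dimensions gives $t'_d\le t_{d-1}+m$, and likewise $t_d\le t'_{d-1}+m$. Since $t_2=t_2'=0$, we obtain $t'_\Delta\le\Delta m$. □

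## B Proofs for the floors

Fix an agent $i$. In each proof we give her extra information, which can only lower her error, and show that the error is still $\Omega(n)$.

### B.1 Too few agents

**Proof of Theorem 3.1(b).** Reveal $\theta$ and $M$. List the columns of the clues she does not read as $T_1,\dots,T_{n'}$. Given $A_i$, they are i.i.d., each distributed as a column conditioned to avoid $i$. Define
$$Q_k=\min_{a\in\mathbb R^N}\sum_{j\le k}(1-a\cdot T_j)^2,\qquad \|w\|_{(k)}=\min\Big\{\|c\|_2:\sum_{j\le k}c_jT_j=w\Big\},$$
where the second minimum is $\infty$ outside the span. Let $a_k$ be the shortest minimizer in $Q_k$. By Gaussian regression, her conditional variance is $\tau^2Q_{n'}$.

*Step 1: many columns are cheap combinations of earlier ones.* Let $J$ be the set of $k$ such that $T_k$ lies in the span of its predecessors. We claim that
$$\prod_{k\in J}\big(1+\|T_k\|_{(k-1)}^2\big)\le(1+\Delta)^n. \tag{2}$$
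Let $T$ consist of a maximal independent set of rows of $(T_1,\dots,T_{n'})$. Its columns outside $J$ form an invertible integer matrix $P$. Write its columns in $J$ as $PX$.

The vectors $e_k-\sum_{j\notin J}X_{jk}e_j$, for $k\in J$, form a basis of the kernel. The vector indexed by $k$ is supported on $[k]$, and its predecessors span the kernel of the first $k-1$ columns. Its squared distance from their span is thus $1+\|T_k\|_{(k-1)}^2$. So the product in (2) is the Gram determinant
$$\det(I+X^{\top}X)=\det(I+XX^\top)=\frac{\det(TT^\top)}{(\det P)^2}\le\det(I+T^\top T)\le(1+\Delta)^n ,$$
where the last step is Hadamard's inequality.

By Lemma 3.3 and $\mathbb E|A_i|=O(1)$, we have $\mathbb E|J|\ge3\gamma n$ for some $\gamma>0$. By (2), for a large constant $C$, at most $\gamma n$ indices in $J$ have $\|T_k\|_{(k-1)}>C$. Call $k<n'$ *ripe* if
$$\Pr\big[\|T_{k+1}\|_{(k)}\le C\mid A_i,T_1,\dots,T_k\big]\ge\gamma .$$
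The expected number of ripe indices is then at least $\gamma n$.

*Step 2: each ripe index adds error.* Let $k\le n'-2$ be ripe. Average over the popularity of $T_{k+1}$ and all but one of its readers. This gives a set $F$ and a set $S\not\ni i$ of at least $\gamma N/2$ agents with $\|\mathbf 1_F+e_u\|_{(k)}\le C$ for all $u\in S$. Any $w$ supported on $S$ with zero sum equals $\sum_uw_u(\mathbf 1_F+e_u)$, so $\|w\|_{(k)}\le C\|w\|_1$.

Fix $d<d'$ in the support of $D$. With probability $\Omega(1)$, the next two clues have disjoint reader sets inside $S$, of sizes $d$ and $d'$. Then $w=T_{k+1}/d-T_{k+2}/d'$ satisfies $\|w\|_{(k)}\le2C$. Given the union of the two sets, $w$ has mean zero over at most $4^\Delta$ equally likely splittings. So $a_k\cdot w\le0$ with conditional probability at least $4^{-\Delta}$.

On this event put $a=a_{k+2}$. Then
$$\frac1d-\frac1{d'}\le|1-a\cdot T_{k+1}|+|1-a\cdot T_{k+2}|+|(a-a_k)\cdot w| .$$
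The last term is at most $2C\big(\sum_{j\le k}((a-a_k)\cdot T_j)^2\big)^{1/2}$. By Pythagoras,
$$Q_{k+2}-Q_k=\sum_{j\le k}\big((a-a_k)\cdot T_j\big)^2+(1-a\cdot T_{k+1})^2+(1-a\cdot T_{k+2})^2 .$$
Cauchy–Schwarz gives $Q_{k+2}-Q_k\ge(1/d-1/d')^2/(2+4C^2)$. Since $Q_k$ is nondecreasing, $2\,\mathbb EQ_{n'}\ge\mathbb E\sum_{k\le n'-2}(Q_{k+2}-Q_k)=\Omega(n)$. □

### B.2 Too few readers

**Proof of Theorem 3.1(c).** Fix a tree with $s$ clues whose popularities are possible under $D$. Any $s$ given clues form this tree with probability $\Theta(n^{1-s})$, and all other clues avoid its agents with probability $\Theta(1)$. So in expectation, $\Theta(n)$ components of the incidence graph have this shape and avoid $i$. Call them *gadgets*. Reveal $\theta$ and all clue values outside the gadgets.

If $\Pr[D=1]>0$, choose $d\ge2$ in the support of $D$. Let a gadget be $d$ agents with one common clue and one private clue each. Reveal $M$ too. Each gadget has the kernel vector $(1,-1,\dots,-1)$ and contributes conditional variance $\tau^2(d-1)^2/(d+1)$.

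Otherwise $\Pr[D=2]>0$, and some $d\ge3$ is in the support. Let a gadget be $d$ disjoint pairs of agents, each sharing a clue, together with a central clue read by one member of each pair. *Mirroring* moves the central clue to the other member of every pair. It preserves the probability of the allocation. Reveal $M$ up to the mirroring of each gadget. The gadgets are then independent, with uniform orientations.

Write $x_0$ for the central log-likelihood ratio and $x_1,\dots,x_d$ for the others. The mirrored gadget produces the same beliefs from $(-x_0,x_1+x_0,\dots,x_d+x_0)$. Gaussian densities are positive, so both orientations keep positive posterior probability. Their totals differ by $(d-2)x_0$, which is almost surely nonzero. Each gadget therefore contributes a positive constant to the expected conditional variance. □

### B.3 Binary clues

**Proof of Theorem 3.6.** We begin with the relabeling argument of Anonymous (2026, Lemma 3.6). Call an agent's numbers of positive and negative clues her *counts*. Permuting the clues preserves the model and everyone's counts. Hence the law of $\theta$ and all the counts, given an agent's information, depends only on her own counts. By induction, the whole transcript is a function of the counts.

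Fix $d<d'$ in the support of $D$. Call a clue *lone* if it has popularity $d$ or $d'$, agent $i$ does not read it, and its readers read nothing else. Reveal $\theta$, the set of lone clues, and the readers and values of all other clues. Reveal also the sets $P_+,P_-$ of agents who read a positive or a negative lone clue. This determines $\mathcal I_i$ and the whole transcript.

Let $a=(a_{+,d},a_{+,d'},a_{-,d},a_{-,d'})$ count the lone clues by sign and popularity. Counting the partitions of $P_+$ and $P_-$ into reader sets shows that the posterior of $a$ has the form
$$\pi(a)\propto\prod_{s,e}\frac{\mu_{s,e}^{\,a_{s,e}}}{a_{s,e}!},\qquad \mu_{s,e}>0 .$$
It is supported on the nonnegative integer vectors with the revealed total and with $d\,a_{s,d}+d'a_{s,d'}=|P_s|$ for both signs $s$. Adding $v=\lfloor\sqrt n\rfloor\,(d',-d,-d',d)$ preserves these equations and changes $L^\star$ by $2\lambda(d'-d)\lfloor\sqrt n\rfloor$.

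Each coordinate of $a$ has mean $\Theta(n)$ given $\theta$, and resampling one clue changes it by $O(1)$. So for some $\gamma>0$, with high probability all four are at least $\gamma n$. Call such a vector *large*. The inequality $m!^2/\big((m+k)!\,(m-k)!\big)\ge(1-k/m)^k$ gives, for large $a$,
$$\pi(a+v)\,\pi(a-v)\ge c^2\pi(a)^2,$$
with a constant $c\in(0,1]$.

Pair each large $a$ with a neighbor $a\pm v$ of probability at least $c\,\pi(a)$. Any forecast misses $L^\star$ by $\Omega(\sqrt n)$ at one point of each pair, and each point belongs to at most three pairs. So the conditional variance is at least $\Omega(n)$ times the posterior probability that $a$ is large. Taking expectations completes the proof. □
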